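# On the gain from marginalizing a random step size in Langevin algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random step size can enter the acceptance probability of the Metropolis-adjusted Langevin algorithm (MALA) as an auxiliary variable, or it can be integrated out. The marginalized kernel is known to be at least as efficient, and we study how large its advantage can be. We construct smooth, radially non-increasing densities on $\mathbb R^d$ for which marginalized MALA with a Uniform or Exponential step size has spectral gap at least $c/d$. On the same targets, auxiliary-variable MALA with any step-size law has gap at most $Ce^{-cd}$, as does Hamiltonian Monte Carlo with Gaussian momentum and state-independent tuning. Conversely, suppose that the log-density fluctuates by at most $D\in[\sqrt d,d]$ and that the proposal drift is at most of the order of its noise. Then the two Dirichlet forms differ by a factor at most $\exp(O(D^2/d))$, up to an additive remainder. The examples attain this exponent for $C\sqrt{d\log d}\le D\le d/5$. For all log-concave targets with a $C^1$ potential, the factor can be chosen to depend on the remainder alone, and a Poisson posterior shows that the remainder is necessary. Finally, for uniformly Lipschitz gradients and a randomizing law with four moments, the two kernels have the same $d^{-1/3}$ scaling limit.

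## 1 Introduction

Gradient-based Metropolis–Hastings algorithms are widely used to compute expectations under a distribution $\pi$ on $\mathbb R^d$. Their efficiency depends on a step size, and a single value may not suit the whole space. A simple remedy is to draw a fresh step size at each iteration.

Grazzi, Livingstone and Riou-Durand (2026) analyse two ways of doing so. The *auxiliary-variable* kernel $\overline P_h$ computes the acceptance ratio at the step size that was drawn. The *marginalized* kernel $M_h$ makes the same proposal, but averages the proposal density over the step size before forming the ratio. For MALA with a Uniform or Exponential step size, they express this average through Bessel functions, so both kernels can be implemented.

Their Proposition 1 states that $M_h$ dominates $\overline P_h$. Their Proposition 2 reverses the comparison up to a constant, provided that the acceptance ratio varies by a uniformly bounded factor with the step size, and their experiments show little difference between the kernels. They leave the scaling limit of $M_h$ undetermined (their Remark 3).

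The hypothesis of the reverse comparison is restrictive. For MALA with an Exponential step size it fails unless $|\nabla\log\pi|$ is constant. We therefore ask how much marginalization can gain in general. The answer is largely governed by the fluctuations of the potential $U=-\log\pi$. At equilibrium, an auxiliary-variable step rarely changes $U$ by much more than $\sqrt d$. The marginalized kernel can pair a forward step size $t$ with a different backward step size $s$, and this pays for a change of $\frac d2\log(t/s)$.

### 1.1 Main contributions

Theorem 1 gives explicit targets on which this mechanism turns an exponentially small spectral gap into a gap of order at least $1/d$. The targets have two energy levels a distance $D$ apart, and the gain is at least $e^{cD^2/d}$ up to a polynomial factor.

Theorem 2 is a reverse comparison for every $C^1$ potential and every step-size law. When $\sqrt d\le D\le d$ and the drift is at most of the order of the noise, its factor is $e^{CD^2/d}$. Its additive remainder includes the probability that $U$ fluctuates by more than $D$.

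For convex $C^1$ potentials we deduce a comparison, again with a remainder, that is uniform in the dimension, the target and the step-size law (Corollary 1). In particular, along any sequence of such targets, the equilibrium acceptance rate of one kernel vanishes if and only if that of the other does. The remainder cannot be dropped: on a one-parameter Poisson posterior, marginalized MALA with an Exponential step size has a spectral gap and no auxiliary-variable MALA has one (Proposition 3).

Theorem 3 bounds the difference in acceptance rates when $\nabla U$ is Lipschitz, without convexity or product structure. It identifies the scaling limit of marginalized MALA.

### 1.2 Related literature

The ordering between a mixture proposal and a mixture of Metropolis–Hastings kernels appears in Tierney (1998), Storvik (2011) and Titsias and Papaspiliopoulos (2018). Yuan and Wang (2024) compare auxiliary-variable kernels with ideal ones through a total variation distance between laws of the auxiliary variable, and Lemma 1 below is in the same spirit. Qin (2026) proves that auxiliary-variable MALA with a suitably scaled Uniform step size has gap at least of order $1/(\kappa\sqrt d)$, up to logarithms, on smooth strongly log-concave targets with condition number $\kappa$. That result compares random with fixed step sizes, whereas ours compare two acceptance rules for one proposal.

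The limited change in potential per Hamiltonian iteration is a known obstruction (see Neal, 2011), and Proposition 2 quantifies it for our targets. Bandeira et al. (2022) use unimodal densities with free-energy barriers to prove slow convergence of local samplers, including MALA. The new part of Theorem 1 is that marginalization crosses such a barrier. The negative half of Proposition 3 follows the light-tail argument of Roberts and Tweedie (1996).

## 2 Langevin algorithms with randomized step size

### 2.1 Auxiliary-variable and marginalized kernels

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$ with $U\in C^1$. Write $\varphi_t$ for the density of $N(0,2tI_d)$, and set
$$Q_t(x,y)=\varphi_t(y-x+t\nabla U(x)),\qquad F_t(x,y)=\pi(x)Q_t(x,y).$$
The step size is $T=hZ$, where $h>0$ and $Z$ has an arbitrary law $\mu$ on $(0,\infty)$. Let $m$ be the law of $T$, and let $\overline Q$ and $\overline F$ be the $m$-averages of $Q_t$ and $F_t$. Throughout, $X\sim\pi$ and $T\sim m$ are independent, and $Y\sim Q_T(X,\cdot)$.

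The kernels $\overline P_h$ and $M_h$ are determined by the off-diagonal densities of $\pi(dx)\overline P_h(x,dy)$ and $\pi(dx)M_h(x,dy)$, which are
$$J_P(x,y)=\int F_t(x,y)\wedge F_t(y,x)\,m(dt),\qquad J_M(x,y)=\overline F(x,y)\wedge\overline F(y,x).\tag{1}$$
Thus $J_P\le J_M$. The equilibrium acceptance rates are $a(\overline P_h)=\int J_P$ and $a(M_h)=\int J_M$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.2 Forward and backward step sizes

Write $v=y-x$, $p=|\nabla U(x)|$ and $q=|\nabla U(y)|$. Expanding the square gives
$$Q_t(x,y)=\varphi_t(v)\exp\big(-\langle v,\nabla U(x)\rangle/2-tp^2/4\big).\tag{2}$$
The logarithm of the acceptance ratio is therefore affine in $t$, with slope $(p^2-q^2)/4$.

Let $\nu_{xy}(dt)=F_t(x,y)m(dt)/\overline F(x,y)$ be the law of the step size given a proposal from $x$ to $y$. Define
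$$\Lambda(dx,dy,dt,ds)=J_M(x,y)\,\nu_{xy}(dt)\,\nu_{yx}(ds)\,dx\,dy .$$
We use two properties of $\Lambda$ repeatedly. It is *symmetric* under $(x,y,t,s)\mapsto(y,x,s,t)$, and its $(x,y,t)$-marginal is *dominated* by the law of $(X,Y,T)$.

**Lemma 1.** *Let $S=(s-t)(p^2-q^2)/4$. For every measurable $\psi(x,y)\ge0$,*
$$\int\psi J_P\ge\int\psi\,(1\wedge e^{-S})\,d\Lambda .$$

*Proof.* By (1), $J_P(x,y)$ is at least $J_M(x,y)$ times the mass of $\nu_{xy}\wedge\nu_{yx}$. Taking marginals can only increase the overlap of two measures, so this mass is at least that of $(\nu_{xy}\otimes\nu_{yx})\wedge(\nu_{yx}\otimes\nu_{xy})$. By (2), $d\nu_{yx}/d\nu_{xy}$ is proportional to $e^{t(p^2-q^2)/4}$. The second product measure thus has density $e^{-S}$ with respect to the first. ∎

## 3 Spectral gap analysis

### 3.1 Dirichlet forms and spectral gaps

For a $\pi$-reversible kernel $P$, put
$$\mathcal E(P,f)=\frac12\int(f(y)-f(x))^2\,\pi(dx)P(x,dy),\qquad \operatorname{Gap}(P)=\inf_f\frac{\mathcal E(P,f)}{\operatorname{Var}_\pi f},$$
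where the infimum is over non-constant $f\in L^2(\pi)$. By the spectral theorem and Jensen's inequality, the asymptotic variance of ergodic averages satisfies
$$\frac{2(\operatorname{Var}_\pi f)^2}{\mathcal E(P,f)}-\operatorname{Var}_\pi f\le\sigma^2(P,f)\le\frac{2\operatorname{Var}_\pi f}{\operatorname{Gap}(P)}.\tag{3}$$
Our lower bounds on gaps use two standard tools. The first is a discrete Hardy inequality.

**Lemma 2.** *(i) Let $\Delta_0,\Delta_1,\dots$ be a finite or infinite sequence of disjoint sets with masses $b_k>0$ under a probability measure $\varrho$. Suppose that $b_k\le C_0\theta^{k-l}b_l$ for $l\le k$, where $0<\theta<1$. With $\varrho_k=\varrho(\cdot\mid\Delta_k)$, every $G\in L^2(\varrho)$ satisfies*
$$\int_{\cup_k\Delta_k}G^2d\varrho\le\frac{C_0}{(1-\sqrt\theta)^2}\Big[b_0\varrho_0(G^2)+\sum_{k\ge1}b_k\iint(G(r)-G(r'))^2\varrho_k(dr)\varrho_{k-1}(dr')\Big].$$

*(ii) If $P$ is $\pi$-reversible and $P(x,B^c)\ge\varepsilon$ for all $x\in B$, then*
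$$\pi(g^2\mathbf 1_B)\le\frac2\varepsilon\big[\mathcal E(P,g)+\pi(g^2\mathbf 1_{B^c})\big].$$

*Proof.* (i) Let $n_k^2=\varrho_k(G^2)$, let $e_k^2$ be the $k$th double integral, and set $e_0=n_0$. Minkowski's inequality gives $n_k\le n_{k-1}+e_k$. Hence
$$\sqrt{b_k}\,n_k\le\sqrt{C_0}\sum_{l\le k}\theta^{(k-l)/2}\sqrt{b_l}\,e_l,$$
and Young's convolution inequality applies.

(ii) Integrate $g(x)^2\le2(g(x)-g(y))^2+2g(y)^2$ over $B\times B^c$ against $\pi(dx)P(x,dy)$. ∎

### 3.2 An exponential gain

In this subsection $d$ exceeds a sufficiently large absolute constant.

**Example 1.** Take
$$\sqrt d\le D\le d/5,\qquad R=e^{D/d},\qquad 2R^{-2}\le\alpha\le10,\qquad 2R\le\beta\le10 .$$
Fix, once and for all, a smooth even probability density $\zeta$ supported in $[-1,1]$. Define
$$u_0(r)=\min\{\alpha d(r-1)_+,\,D\}+\beta d(r-R)_+,\qquad u(r)=\int u_0(r-z/d)\zeta(z)\,dz,$$
and let $\pi(x)\propto e^{-u(|x|)}$. We call the slopes *matched* if $\alpha=2R^{-2}$ and $\beta=2R$.

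This density is positive, smooth and radially non-increasing. It resembles a mixture, with comparable weights, of the uniform laws on the balls of radii $1$ and $R$.

We record its basic properties. Since $R^2<3/2$, we have $\alpha>4/3$. The corners of $u_0$ are therefore ordered as $1<r_1<R$, where $r_1=1+D/(\alpha d)$, and they are at least $D/(10d)$ apart. Moreover
$$|u-u_0|\le10,\qquad 0\le u'\le10d,\qquad |u''|\le Cd^2,$$
and $u=u_0$ at distance at least $1/d$ from the corners.

The function $\tilde\varrho(r)=r^{d-1}e^{-u_0(r)}$ equals $1$ at $r=1$ and $1/R$ at $r=R$. It satisfies
$$(\log\tilde\varrho)'\ge d/3\ \text{ on }(0,1)\cup(r_1,R),\qquad(\log\tilde\varrho)'\le-d/3\ \text{ on }(1,r_1)\cup(R,\infty),\tag{4}$$
and $|(\log\tilde\varrho)'|\le10d$ for $r\ge1/4$. It follows that the density $\varrho$ of $|X|$ satisfies $\varrho\asymp d\,\tilde\varrho$. It has two peaks, at $1$ and $R$, each with height of order $d$ and width of order $1/d$.

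**Proposition 1.** *In Example 1, let $h=1/d$ and $\mu=\mathrm{Unif}(0,1)$. Then $\operatorname{Gap}(M_h)\ge c/d^2$. If the slopes are matched, then $\operatorname{Gap}(M_h)\ge c/d$.*

*Proof.* Set $w=1/d$ in the matched case and $w=d^{-3/2}$ otherwise. There are intervals $I_1$ and $I_2$ of length $w$, lying within $2/d$ of $1$ and $R$ respectively, such that
$$u'=2dR^{-2}+O(\sqrt d)\ \text{ on }I_1,\qquad u'=2dR+O(\sqrt d)\ \text{ on }I_2.\tag{5}$$
In the matched case, take $[1+1/d,1+2/d]$ and $[R+1/d,R+2/d]$. Otherwise, use the intermediate value theorem at the two corners together with $|u''|\le Cd^2$.

Let $\Sigma_i=\{x:|x|\in I_i\}$ and $\pi_i=\pi(\cdot\mid\Sigma_i)$, so that $\pi(\Sigma_i)\asymp dw$. Given $f\in L^2(\pi)$, put $g=f-\pi_1(f)$ and $\mathcal E=\mathcal E(M_h,f)$. It suffices to prove that $\pi(g^2)\le C\mathcal E/(dw^2)$.

*Step 1: jumps between the shells.* Let $x$ lie in one of $\Sigma_1,\Sigma_2$ and $y$ in the other. Set
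$$t_0=|x|/u'(|x|),\qquad\tau=|y|^2/(2d).$$
In both cases (5) gives $t_0/\tau=1+O(d^{-1/2})$. The mean of $Q_t(x,\cdot)$ is $(1-t/t_0)x$, so near $t_0$ the proposal almost forgets $x$.

On one of the intervals $t_0[1-d^{-1/2},1]$ and $t_0[1,1+d^{-1/2}]$, we have $(1-t/t_0)\langle x,y\rangle\ge0$. For $t$ in that interval,
$$Q_t(x,y)\ge\varphi_t(y)\,e^{-|x|^2/(4td)}\ge c\,\varphi_t(y),\qquad
\log\frac{\varphi_\tau(y)}{\varphi_t(y)}=\frac d2\Big(\log\frac t\tau+\frac\tau t-1\Big)\le C.$$
Let $\omega_d$ be the area of the unit sphere. Stirling's formula gives $\varphi_\tau(y)\asymp\sqrt d/(\omega_d|y|^d)$. On the other hand,
$$\pi(y)=\varrho(|y|)/(\omega_d|y|^{d-1})\asymp d/(\omega_d|y|^d).$$
Thus $Q_t(x,y)\ge c\,\pi(y)/\sqrt d$.

The chosen interval lies in $(0,1/d)$, because $R^2<3/2$, and its $m$-measure is at least $c/\sqrt d$. Hence $\overline Q(x,y)\ge c\,\pi(y)/d$. Since this holds in both directions,
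$$J_M(x,y)\ge c\,\pi(x)\pi(y)/d\qquad\text{on }\Sigma_1\times\Sigma_2 .$$
As $\pi_1(g)=0$, we obtain
$$\pi_1(g^2)+\pi_2(g^2)=\iint(g(x)-g(y))^2\pi_1(dx)\pi_2(dy)\le\frac{C\mathcal E}{dw^2}.\tag{6}$$

*Step 2: small radial moves.* Let $j(r,r')$ be the density of the image of $J_M$ under $(x,y)\mapsto(|x|,|y|)$. We claim that
$$j(r,r')\ge c\,\varrho(r)\qquad\text{if }r,r'\ge1/4\text{ and }|r-r'|\le4/d.\tag{7}$$
Let $t\in[d^{-2},2d^{-2}]$. Suppose that $|x|=r$ and $|y|=r'$ are as in (7), and that $|v|^2\le10/d$. From $2\langle v,x\rangle=r'^2-r^2-|v|^2$ we get $|\langle v,\nabla U(x)\rangle|\le C$, and likewise at $y$. The quantities $tp^2$, $tq^2$ and $|U(x)-U(y)|$ are also bounded. By (2),
$$F_t(x,y)\wedge F_t(y,x)\ge c\,\pi(x)\varphi_t(v).$$

Now rotate so that $x=(r,0,\dots,0)$, and let $y=(y_1,z)$ have density $\varphi_t(y-x)$. By Markov's inequality, $|z|^2\le8/d$ with probability at least $1/2$. For such $z$, the value $y_1=(r'^2-|z|^2)^{1/2}$ satisfies
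$$|y_1-r|\le C/d,\qquad |v|^2\le10/d,\qquad dy_1/dr'\ge1.$$
The $N(r,2t)$ density at this value is at least $cd$. Since $m([d^{-2},2d^{-2}])=1/d$ and $J_M\ge J_P$, (7) follows.

*Step 3: radii at least $1/4$.* Let $G(r)$ be the root mean square of $g$ over the sphere of radius $r$. The density $J_M$ is invariant under simultaneous rotations. Given the two radii, each of $x$ and $y$ is therefore uniform on its sphere, and the triangle inequality in $L^2$ gives
$$\iint(G(r)-G(r'))^2j(r,r')\,dr\,dr'\le2\mathcal E.\tag{8}$$

Cut each of $[1/4,1]$, $[1,r_1]$, $[r_1,R]$ and $[R,\infty)$ into cells with lengths in $[1/d,2/d]$. Number the cells starting from the endpoint that belongs to $\{1,R\}$. By (4), Lemma 2(i) applies to each of the four sequences with absolute constants.

On adjacent cells, $b_k\,\varrho_k\otimes\varrho_{k-1}$ has density at most $Cd\,\varrho(r)\le Cd\,j(r,r')$. By (8), the sum in Lemma 2(i) is at most $Cd\,\mathcal E$.

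For the initial cell, let $I_i$ be the interval near the same peak. The measure $\varrho_0\otimes\varrho(\cdot\mid I_i)$ has density at most $Cd/w\le Cj/w$, so
$$\varrho_0(G^2)\le2\pi_i(g^2)+C\mathcal E/w.$$
Using (6) and $d\le1/w\le1/(dw^2)$, we conclude that
$$\pi\big(g^2\mathbf 1_{\{|x|\ge1/4\}}\big)\le C\mathcal E/(dw^2).$$

*Step 4: the centre.* Let $B=\{|x|<1/4\}$ and $x\in B$. With probability $1/8$, the step size lies in $[1/(8d),1/(4d)]$. In that case the squared norm of the proposal has mean in $[1/4,9/16]$ and variance $O(1/d)$, so $1/4<|y|<9/10$ with probability at least $1/2$. Such proposals are accepted, because $U$ is constant on the ball of radius $9/10$. Hence $M_h(x,B^c)\ge1/16$, and Lemma 2(ii) completes the proof. ∎

The upper bound holds for a wider class than auxiliary-variable MALA. Let $H(x,\xi)=U(x)+|\xi|^2/2$, and let $\Psi$ be an involution of $\mathbb R^{2d}$ that preserves Lebesgue measure. Consider the kernel that draws $\xi\sim N(0,I_d)$, sets $(y,\xi')=\Psi(x,\xi)$, and moves to $y$ with probability $1\wedge e^{H(x,\xi)-H(y,\xi')}$. We say that $P$ is of *Hamiltonian type* if it is a mixture of such kernels with weights that do not depend on the state.

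This class contains Gaussian random walk Metropolis. It contains Hamiltonian Monte Carlo with any state-independent law for the step size, the number of leapfrog steps and the mass matrix. Since MALA is a single leapfrog step, it also contains every $\overline P_h$.

**Proposition 2.** *In Example 1, let $A=\{x:u(|x|)\le D/2\}$. Then $\operatorname{Var}_\pi\mathbf 1_A\ge c$, and every kernel $P$ of Hamiltonian type satisfies*
$$\mathcal E(P,\mathbf 1_A)\le Ce^{-cD^2/d}.$$

*Proof.* The ball $A$ contains one radial peak and its complement contains the other, which gives the variance bound. By linearity, it is enough to treat a single $\Psi$.

Let $\mathcal B$ be the set of $(x,\xi)$ for which $D/4<u(|x|)<3D/4$ or $\big||\xi|^2-d\big|>D/4$. The first condition forces
$$1+\frac{D/4-10}{10d}<|x|<r_1,$$
so it has probability at most $Ce^{-cD}$ by (4). The second has probability at most $2e^{-cD^2/d}$, by the chi-square bound (9) below.

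The equilibrium measure of accepted pairs $(x,\xi)$ has density proportional to $e^{-H}\wedge e^{-H\circ\Psi}$. It is invariant under $\Psi$ and dominated by $\pi\otimes N(0,I_d)$. It therefore gives mass at most $Ce^{-cD^2/d}$ to $\mathcal B\cup\Psi(\mathcal B)$.

Outside this union, a proposal from $A$ to $A^c$ raises $U$ by at least $D/2$ and lowers $|\xi|^2/2$ by at most $D/4$. It is accepted with probability at most $e^{-D/4}$. ∎

The two propositions give the main result of this section.

**Theorem 1.** *Let $\pi$ be as in Example 1. Suppose that $\mu$ has a density that is at least $\mu_0>0$ on $(0,1)$, and that $h\ge1/d$. Then*
$$\operatorname{Gap}(M_h)\ge\frac{c\mu_0}{hd^3},\qquad\text{and}\qquad\operatorname{Gap}(M_h)\ge\frac{c\mu_0}{hd^2}\ \text{ for matched slopes}.$$
*Every kernel $P$ of Hamiltonian type, including auxiliary-variable MALA with any step-size law, satisfies*
$$\operatorname{Gap}(P)\le Ce^{-cD^2/d}.$$

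*Proof.* The measure $m$ dominates $\mu_0/(hd)$ times the uniform law on $(0,1/d)$. By (1), $J_M$ is monotone and homogeneous in $m$, so Proposition 1 gives the lower bounds. Proposition 2 gives the upper bound. ∎

For instance, take matched slopes, $D=d/5$, $h=1/d$, and $\mu$ Uniform or Exponential. The gaps are then at least $c/d$ and at most $Ce^{-cd}$. The separation is visible in the bulk of the distribution. By (3), estimating the probability of the ball $A$ has asymptotic variance at most $Cd$ under $M_h$, and at least $e^{cd}$ under any kernel of Hamiltonian type. Without matched slopes, the gain is still exponential.

### 3.3 A reverse comparison

We return to general $d\ge1$, $U\in C^1$ and $m$. We use the bound of Laurent and Massart (2000, Lemma 1): for $\xi\sim N(0,I_d)$ and $\lambda>0$,
$$\mathbb P\big(\big||\xi|^2-d\big|>2\sqrt{d\lambda}+2\lambda\big)\le2e^{-\lambda}.\tag{9}$$

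**Theorem 2.** *Let $U_*\in\mathbb R$, $D\ge\sqrt d$ and $1\le K\le e^D$. Put*
$$\lambda=\min\{D^2/d,\,D\},\qquad\Gamma=CK\frac{D^2}{d}e^{19D/d},\qquad\varepsilon_K=\mathbb P\big(T|\nabla U(X)|^2>Kd\big).$$
*Then, for every measurable $\psi:\mathbb R^{2d}\to[0,1]$,*
$$\int\psi J_M\le e^{\Gamma}\int\psi J_P+\delta,\qquad\delta=C\big[e^{-\lambda}+\pi(|U-U_*|>D)+\varepsilon_K\big].$$
*In particular, every bounded $f$ satisfies*
$$\mathcal E(M_h,f)\le e^\Gamma\,\mathcal E(\overline P_h,f)+\delta\,(\sup f-\inf f)^2.\tag{10}$$
*If $U$ has convex sublevel sets, then $\varepsilon_K$ may be replaced by $D/\sqrt{Kd}$.*

The condition $T|\nabla U(X)|^2\le Kd$ says that the drift of the proposal is at most of order $\sqrt K$ times its noise.

*Proof.* By Lemma 1, it suffices to show that $\Lambda(S>\Gamma)\le\delta$. Write $N=tp^2$, $N'=sq^2$ and $\xi=(v+t\nabla U(x))/\sqrt{2t}$. Call $(x,y,t)$ *regular* if
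$$|U(x)-U_*|\le D,\qquad\big||\xi|^2-d\big|\le4D,\qquad|\langle\xi,\nabla U(x)\rangle|\le\sqrt{2\lambda}\,p.$$
Let $\mathcal G$ be the event that both $(x,y,t)$ and $(y,x,s)$ are regular. We have $\lambda\le D$ and $\sqrt{d\lambda}\le D$. Symmetry, domination, (9) and the Gaussian tail bound therefore give
$$\Lambda(\mathcal G^c)\le8e^{-\lambda}+2\pi(|U-U_*|>D).$$
Expanding $v=-t\nabla U(x)+\sqrt{2t}\,\xi$ shows that a regular triple satisfies
$$\big||v|^2/t-N-2d\big|\le4\sqrt{\lambda N}+8D.\tag{11}$$
Set $\mathcal G_K=\mathcal G\cap\{N\le Kd,\ N'\le Kd\}$. Then $\Lambda(\mathcal G\setminus\mathcal G_K)\le2\varepsilon_K$.

*Step 1: the two step sizes are close.* Let $\eta=18D/d$. We bound $\Lambda(\mathcal G_K\cap\{t\le e^{-\eta}s\})$ by comparing volumes.

Fix $x$ and $s$, and put $\tau=e^{-\eta}s$. On this event, $tp\le\sqrt{\tau Kd}$. So $y$ lies within distance $\sqrt{2\tau(d+4D)}$ of the segment of length $\sqrt{\tau Kd}$ that starts at $x$ in the direction $-\nabla U(x)$.

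A ball of that radius has volume at most $e^{d/2+2D}/\varphi_\tau(0)$, because $\varphi_\tau$ integrates to one. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. The possible values of $y$ therefore occupy a volume at most
$$(1+\sqrt{Kd})\,e^{d/2+2D}/\varphi_\tau(0).$$

The point $x$ lies in $\{U\le U_*+D\}$, a set of volume at most $e^{U_*+D}$. Regularity of $(y,x,s)$ gives
$$F_s(y,x)\le e^{-U_*+D}\,\varphi_s(0)\,e^{-d/2+2D}.$$
The $(x,y,s)$-marginal of $\Lambda$ is dominated by $F_s(y,x)\,dx\,dy\,m(ds)$. Multiplying the three bounds, we find
$$\Lambda(\mathcal G_K\cap\{t\le e^{-\eta}s\})\le(1+\sqrt{Kd})\,e^{6D-\eta d/2}\le e^{-D}\le e^{-\lambda}.$$
Here we used $1+\sqrt{Kd}\le e^{2D}$. The same bound holds with $t$ and $s$ exchanged.

*Step 2: close step sizes make $S$ small.* Suppose that $\mathcal G_K$ holds and $|\log(s/t)|\le\eta$. Since $S$ is symmetric, we may assume that $t\le s$. By (11),
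$$tp^2=|v|^2/t-2d+e_1,\qquad sq^2=|v|^2/s-2d+e_2,\qquad|e_i|\le12\sqrt K D.$$
It follows that
$$t(p^2-q^2)\le\frac{|v|^2}{t}\Big(1-\frac{t^2}{s^2}\Big)+24\sqrt KD\le2\eta\big(3Kd+12\sqrt KD\big)+24\sqrt KD\le CKD\Big(1+\frac Dd\Big).$$
Multiplying by $(s-t)/t\le\eta e^\eta$ gives $S\le\Gamma$. This proves the first assertion.

*Step 3: convex sublevel sets.* We show that $\Lambda(\mathcal G\setminus\mathcal G_K)\le CD/\sqrt{Kd}$. We may assume that $D/\sqrt{Kd}\le1/4$, which implies $K\ge16\lambda\ge16$ and $D\le Kd/16$. By symmetry, it is enough to consider the event $\mathcal G\cap\{N'\ge\max(N,Kd)\}$.

Write $v=re$ with $|e|=1$, and let $g(r)=U(x+re)$. On this event, regularity of $(y,x,s)$ and (11) give
$$rg'(r)=\langle v,\nabla U(y)\rangle\ge N'-2\sqrt{\lambda N'}\ge N'/2,\qquad d+r^2/t\le4N'.\tag{12}$$

Under the law of $(X,Y,T)$, the conditional density of $r$ given $(x,t,e)$ has the form $\chi(r)\propto r^{d-1}e^{-(r-b)^2/(4t)}$ for some $b\in\mathbb R$. For $0\le z\le z_0:=\frac12(d+r^2/t)^{-1/2}$,
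$$\chi(r+rz)\chi(r-rz)=\chi(r)^2(1-z^2)^{d-1}e^{-r^2z^2/(2t)}\ge\tfrac34\chi(r)^2.$$
The inequality of arithmetic and geometric means now gives
$$1\ge r\int_0^{z_0}\big[\chi(r+rz)+\chi(r-rz)\big]dz\ge rz_0\chi(r).$$
Together with (12), this yields $r\chi(r)\le4\sqrt{N'}$, and hence $\chi(r)\le8g'(r)/\sqrt{Kd}$.

The event is thus contained in
$$\big\{\chi(r)\le8g'(r)/\sqrt{Kd},\ \ |g(r)-U_*|\le D\big\},$$
which depends only on $(x,y,t)$. Its conditional probability given $(x,t,e)$ is at most
$$\frac8{\sqrt{Kd}}\int_0^\infty (g'(r))_+\mathbf 1_{\{|g(r)-U_*|\le D\}}\,dr\le\frac{16D}{\sqrt{Kd}}.$$
The last inequality holds because $g$ has convex sublevel sets, so it cannot decrease after it has increased. Domination completes the proof. ∎

**Remark 1 (The exponent is sharp).** In Example 1, take matched slopes, $h=1/d$, $\mu$ Uniform, and $C\sqrt{d\log d}\le D\le d/5$ with $C$ large. With $K=100$ and $U_*=\min U+D$, we have $\varepsilon_K=0$ and, by (4), $\delta\le Ce^{-cD^2/d}=o(1/d)$. Propositions 1 and 2 give
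$$\mathcal E(M_h,\mathbf 1_A)\ge c/d,\qquad\mathcal E(\overline P_h,\mathbf 1_A)\le Ce^{-cD^2/d}.$$
So (10) forces $\Gamma\ge cD^2/d$, while Theorem 2 provides $\Gamma\le CD^2/d$.

Inequalities of the form (10) are those used by Andrieu et al. (2022) to transfer weak Poincaré inequalities between kernels.

### 3.4 Log-concave targets

Every log-concave density on $\mathbb R^d$ satisfies $\operatorname{Var}_\pi U\le d$. This result is due to Nguyen and to Wang; see Fradelizi, Madiman and Wang (2016, Theorem 2.3). It keeps $D^2/d$ bounded in Theorem 2.

**Corollary 1.** *For each $\varepsilon>0$ there is a finite $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every $d$, every convex $U\in C^1(\mathbb R^d)$, every step-size law and every bounded $f$,*
$$\mathcal E(M_h,f)\le C_\varepsilon\,\mathcal E(\overline P_h,f)+\varepsilon(\sup f-\inf f)^2,\qquad a(M_h)\le C_\varepsilon\,a(\overline P_h)+\varepsilon .$$
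*Consequently, along any sequence of such targets and step-size laws, $a(M_h)\to0$ if and only if $a(\overline P_h)\to0$.*

*Proof.* Apply the last part of Theorem 2 with $U_*=\pi(U)$, $D=k\sqrt d$ and $K=k^4$, where $k\ge9$. Then $K\le e^D$ and $\lambda\ge k$. Chebyshev's inequality gives $\delta\le C(e^{-k}+k^{-2}+k^{-1})$, and $\Gamma\le Ck^6e^{19k}$. Choose $k$ large enough. The acceptance bound is the case $\psi=1$. ∎

One cannot take $\varepsilon=0$ in the Dirichlet form comparison, even for a fixed target in dimension one. Consider the posterior of a Poisson log-rate under a flat prior, given one count $n\ge1$.

**Proposition 3.** *Let $\pi(x)\propto\exp(nx-e^x)$ on $\mathbb R$, with $n\ge1$. If $\mu=\mathrm{Exp}(1)$, then $\operatorname{Gap}(M_h)>0$ for every $h>0$. In contrast, $\operatorname{Gap}(\overline P_h)=0$ for every $\mu$ and every $h>0$.*

*Proof.* Constants in this proof may depend on $n$ and $h$. For the Exponential law, integrating (2) gives
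$$\overline Q(x,y)=\frac{\exp\big(-vU'(x)/2-|v|\gamma(x)/2\big)}{h\,\gamma(x)},\qquad\gamma(x)=\sqrt{U'(x)^2+4/h}.$$
Since $U'$ is bounded on $(-\infty,0]$, there is $C_1\ge1$ such that $\overline Q(y,x)\ge ce^{-C_1(x-y)}$ for $y\le0\le x$. Put $\epsilon=1/(4(n+C_1))$.

Let $x>x_0$, with $x_0>0$ large, and let $y\in[-\epsilon e^x,0]$. Then $x-y\le2\epsilon e^x$. From $\gamma(x)-U'(x)\le2/(hU'(x))$ we get $\overline Q(x,y)\ge ce^{-x}$. Also
$$\frac{\pi(y)\overline Q(y,x)}{\pi(x)}\ge c\exp\big(e^x-(n+C_1)(x-y)\big)\ge c\exp(e^x/2)\ge1.$$
Thus $J_M(x,y)\ge c\,\pi(x)e^{-x}$ on an interval of length $\epsilon e^x$. It follows that $M_h(x,(-\infty,x_0])\ge c$ for all $x>x_0$.

On $(-\infty,x_0]$ the derivative $U'$ is bounded, so $J_M(x,y)\ge c\,\pi(x)$ there whenever $|x-y|\le2$. The cells $\Delta_k=(x_0-k-1,x_0-k]$ have masses of order $e^{-nk}$. Let $g=f-\pi(f\mid\Delta_0)$. The bound on $J_M$ over $\Delta_0\times\Delta_0$ controls the initial term in Lemma 2(i), and the bound over adjacent cells controls the sum. Hence
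$$\pi\big(g^2\mathbf 1_{(-\infty,x_0]}\big)\le C\mathcal E(M_h,f).$$
Lemma 2(ii) with $B=(x_0,\infty)$ now gives a positive gap.

For the auxiliary-variable kernel, fix $t$ and $\xi$, and let $y=x-tU'(x)+\sqrt{2t}\,\xi$. As $x\to\infty$, we have $y\to-\infty$ and $U'(y)\to-n$. The logarithm of the acceptance ratio is at most
$$U(x)-\min U+\frac{\xi^2}2-\frac{(x-y+tU'(y))^2}{4t}=-\Big(\frac t4+o(1)\Big)e^{2x}.$$
By dominated convergence in $(t,\xi)$, the probability of leaving $x$ tends to zero. Testing with $\mathbf 1_{(k,\infty)}$ and letting $k\to\infty$ shows that the gap is zero. ∎

## 4 Scaling limits

When the step size is small compared with the inverse curvature, Lemma 1 gives a sharper comparison.

**Theorem 3.** *If $\nabla U$ is $L$-Lipschitz, then for every step-size law,*
$$0\le a(M_h)-a(\overline P_h)=\int|J_M-J_P|\le C\,\mathbb E\min\big\{1,\ (LT)^{3/2}+\sqrt d\,(LT)^{5/2}\big\}.$$

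*Proof.* Let $\hat t=\hat t(x,y)\ge0$ solve $2d\,\hat t+pq\,\hat t^{\,2}=|v|^2$. This estimate of the step size is symmetric in $x$ and $y$. Lemma 1, the triangle inequality, symmetry and domination give
$$\int(J_M-J_P)\le\int(1\wedge|S|)\,d\Lambda\le2\,\mathbb E\big[1\wedge\big(|T-\hat t|\,|p^2-q^2|\big)\big].$$
Condition on $T=t$. We may assume that $Lt\le1$. Write $Y=X-t\nabla U(X)+\sqrt{2t}\,\xi$, and set
$$V=\frac{t|p^2-q^2|}{\sqrt d},\qquad W=\frac{\big||\xi|^2-d\big|+\sqrt{2t}\,|\langle\xi,\nabla U(X)\rangle|}{\sqrt d}.$$
Then
$$2d\,|t-\hat t|\le\big|2dt+pqt^2-|v|^2\big|\le t^2p|p-q|+2t\sqrt d\,W\le t\sqrt d\,(V+2W).$$
Hence $1\wedge(|t-\hat t|\,|p^2-q^2|)\le V(1+W)$. By Hölder's inequality, the conditional expectation of this quantity is at most
$$\frac t{\sqrt d}\,\|p-q\|_2\,\|p+q\|_4\,\|1+W\|_4.\tag{13}$$

To bound the fourth moments, let $\Pi$ be an orthogonal projection of rank $k$. The map $x\mapsto x-\Pi\nabla U(x)/(2L)$ is a bi-Lipschitz bijection with Jacobian at least $2^{-k}$. It lowers $U$ by at least $3|\Pi\nabla U|^2/(8L)$. A change of variables gives $\mathbb E\exp\big(3|\Pi\nabla U(X)|^2/(8L)\big)\le2^k$, and so
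$$\|\Pi\nabla U(X)\|_4\le C\sqrt{Lk}.\tag{14}$$
It follows that $\|W\|_4\le C$ and $\|Y-X\|_4\le C\sqrt{td}$. Since $q\le p+L|Y-X|$, we also have $\|p+q\|_4\le C\sqrt{Ld}$.

For the remaining factor we compare the proposal with the Langevin diffusion, a standard device (see, for example, Chewi et al., 2021). Let $dX_s=-\nabla U(X_s)ds+\sqrt2\,dB_s$, with $X_0=X$ and $B_t=\sqrt t\,\xi$. By stationarity and (14), $\|X_s-X_0\|_2\le C\sqrt{sd}$ for $s\le t$. Therefore
$$\|Y-X_t\|_2\le L\int_0^t\|X_s-X_0\|_2\,ds\le CLt^{3/2}\sqrt d.$$
The function $f=|\nabla U|$ is $L$-Lipschitz and square integrable. Reversibility and the spectral theorem give
$$\mathbb E(f(X_t)-f(X_0))^2\le2t\,\pi(|\nabla f|^2)\le2tL^2.$$
Hence $\|p-q\|_2\le CL\sqrt t\,(1+Lt\sqrt d)$. Substituting into (13) proves the theorem. ∎

For a kernel $P$ on $\mathbb R^d$, define the scaled expected squared jumping distance
$$\mathrm{ESJD}(d,P)=d^{1/3}\int(y_1-x_1)^2\,\pi(dx)P(x,dy).$$

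**Corollary 2.** *Let $\pi_d$ be targets on $\mathbb R^d$ whose potentials have $L$-Lipschitz gradients, with $L$ independent of $d$. Let $\mu$ have a finite fourth moment, and let $h_d=\ell d^{-1/3}$. Then*
$$a(M_{h_d})-a(\overline P_{h_d})=O(d^{-1/3}),\qquad\mathrm{ESJD}(d,M_{h_d})-\mathrm{ESJD}(d,\overline P_{h_d})=O(d^{-1/6}),$$
*with constants depending on $L$, $\ell$ and $\mu$.*

*Proof.* The first bound follows from Theorem 3. By (14) with $k=1$, we have $\mathbb E(Y_1-X_1)^4=O(h_d^2)$. Since $0\le J_M-J_P\le\overline F$, the Cauchy–Schwarz inequality bounds the second difference by $d^{1/3}\cdot O(d^{-1/6})\cdot O(h_d)$. ∎

Under these assumptions, the limits for auxiliary-variable MALA in Theorem 2 of Grazzi et al. (2026) also hold for the marginalized kernel. This covers the product targets of Roberts and Rosenthal (1998). In particular, the optimal acceptance rates computed by Grazzi et al., $0.680$ for a Uniform step size and $0.687$ for an Exponential one, apply to marginalized MALA without change.

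## 5 Discussion

The value of marginalization depends on whether a move and its reversal are best explained by different step sizes. In the classical scaling regime they are not, and the two kernels agree asymptotically. Example 1 forces different step sizes through a large difference in potential. The Poisson posterior forces them through a large difference in gradient.

Example 1 is constructed to display the mechanism. Its curvature is of order $d^2$ near the corners, far outside the regime of Corollary 2, and we do not claim a similar gain for arbitrary scale mixtures. Proposition 2 also does not cover position-dependent mass matrices or non-Gaussian momenta.

Two questions remain open. The first is whether $a(M_h)-a(\overline P_h)$ tends to zero as $d\to\infty$ uniformly over log-concave targets, which would strengthen Corollary 1. The second is which multivariate Poisson regression posteriors share the behaviour in Proposition 3.
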